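# Simulating Random Circuit Sampling with Randomly Initialized, Barren-Plateau-Free IQP Circuit Born Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous quantum polynomial circuit Born machines (IQP-QCBMs) are useful only if they combine visible gradients with classically hard sampling. Shen et al. showed that gradients at uniformly random angles are governed by a critical rank, and found sparse architectures in which this rank is logarithmic at constant-weight frequencies. Their hardness theorem, however, rests on a null set of angles. How small can the critical rank be if sampling must be hard at the random angles themselves?

For every circuit of Clifford gates and independent uniformly random Pauli rotations, we construct a polynomially larger IQP architecture of bounded degree, with gates on at most three qubits. One run at uniformly random angles can be decoded, with inverse-polynomial error, into a random instance of the original circuit and a sample from that instance. The critical rank is at most a constant times that of a product state, which is optimal, and the output is not anti-concentrated. Assuming the average-case #P-hardness conjecture for Haar-random circuits and noncollapse of the polynomial hierarchy, one such family is hard to sample in total variation distance at random initialization. A key ingredient is that uniformly random commuting rotations, with no adaptivity or postselection, can implement a fixed diagonal gate to any accuracy, up to known Pauli-$Z$ byproducts, exactly when that gate is Clifford.

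## 1 Introduction

An IQP-QCBM can be trained classically with the maximum mean discrepancy (MMD) loss and then sampled on a quantum computer [2]. Shen, Pielawa, Dunjko and Wang [1] determined when this loss has a barren plateau (BP). At uniformly random angles, the gradient variance at a frequency $a$ is proportional to $2^{-r^a}$, where $r^a$ is the critical rank. They also showed that sparse Erdős–Rényi architectures have logarithmic critical rank at constant-weight frequencies and contain instances that are conditionally hard to sample.

This leaves two gaps. First, the two properties are established at different parameters. The gradient formula averages over continuous angles, while the hard instances have discrete angles. For a large enough edge-density constant, almost all of those instances are exact critical points of every constant-weight MMD loss (Proposition 3.6). Second, the hardness argument uses anti-concentration, which allows only polynomially many frequencies to have visible gradients.

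In this work, we close both gaps with a different architecture and a different standard conjecture. We show that bounded-degree IQP circuits in which *every* angle is uniformly random can simulate random circuit sampling (Theorems 3.4 and 3.7). Hardness at initialization therefore follows from the conjecture for Haar-random circuits [5]. It also follows from the analogous conjecture for any one efficiently generated family of Clifford circuits with uniformly random Pauli rotations. No conjecture about the new architecture is needed.

Our architectures satisfy $1\le r^a\le\Delta|a|$ for all $a\ne0$, with $\Delta$ an absolute constant. Constant-weight frequencies thus have constant gradient variance, and all frequencies of logarithmic weight have inverse-polynomial variance. No IQP architecture has a larger range (Proposition 3.5).

**Table 1.** Architectures on $N$ qubits. The ranks and anti-concentration properties in the first four rows are from [1]. Hardness refers to approximate sampling at uniform angles and assumes noncollapse of the polynomial hierarchy.

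| Architecture | Weights with $r^a=O(\log N)$ | Anti-concentration | Hardness at initialization |
|---|---|---|---|
| Product state | $O(\log N)$ | no | easy |
| 2D lattice | $O(\log N)$ | no | no reduction known to us |
| Sparse ER graph | $O(1)$ | yes | from a conjecture on this ensemble |
| Complete graph | none | yes | from a conjecture on this ensemble |
| **This work** | $O(\log N)$, optimal | no | from the Haar-random-circuit conjecture |

The difficulty is that no gate can be calibrated. Measurement-based simulations need exact CZ gates, whereas our angles carry no information chosen by the designer. Moreover, at bounded degree each qubit is nearly disconnected with constant probability. We address the first problem by distilling CZ gates from uniform angles, and the second by a fault-tolerant encoding made of uniform angles.

## 2 Background and related work

**Notations.** We write $\chi_s(z)=(-1)^{s\cdot z}$, $|a|$ for Hamming weight, and TV for total variation distance. Angles are independent and uniform on $[0,2\pi)$ unless stated otherwise.

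**Definition 2.1 (IQP-QCBM).** An *architecture* is a list $S=(s^1,\dots,s^D)$ of nonzero generators in $\mathbb F_2^N$. Its output distribution $q_\theta$ is obtained by measuring $\prod_j e^{i\theta_jZ^{s^j}}|+\rangle^{\otimes N}$ in the $X$ basis. Its *degree* is the largest number of generators acting on one qubit.

Let $C_\theta(a)=\mathbb E_{x\sim q_\theta}\chi_a(x)$, and define $C_p(a)$ likewise for a target $p$. A kernel with spectral measure $\Lambda$ gives the MMD loss $\mathcal L(\theta)=\sum_a\Lambda(a)(C_\theta(a)-C_p(a))^2$. With $S^a=\{j:a\cdot s^j=1\}$, we have
$$C_\theta(a)=\mathbb E_{z\in\mathbb F_2^N}\exp\Big(2i\sum_{j\in S^a}\theta_j\chi_{s^j}(z)\Big).\tag{1}$$
The *critical rank* $r^a$ is the rank of $\{s^j:j\in S^a\}$. Shen et al. [1] proved that, for $j\in S^a$,
$$\operatorname{Var}_\theta[\partial_jC_\theta(a)]=2^{2-r^a},\qquad 2^N\,\mathbb E_\theta\sum_xq_\theta(x)^2=\sum_a2^{-r^a}=:\mathcal Z.\tag{2}$$
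Anti-concentration means $\mathcal Z=O(1)$.

**Definition 2.2 (Simulation).** A *rotation circuit* $\mathcal C$ applies fixed Clifford gates and Pauli rotations $e^{i\varphi_jP_j}$, each with its own angle, to $|0^n\rangle$, and then measures all qubits. Call its output distribution $P_\varphi$. An architecture *$\delta$-simulates* $\mathcal C$ if a classical decoder, running in time $\operatorname{poly}(|\mathcal C|,1/\delta)$, maps $(\theta,x\sim q_\theta)$ to a pair whose law is within TV distance $\delta$ of that of $(\varphi,y\sim P_\varphi)$.

Every IQP architecture is itself a rotation circuit. We describe decoders in exact arithmetic and treat finite precision in Appendix A.6.

Approximate-sampling hardness of sparse IQP circuits was derived in [4] from a conjecture on discrete angles. The continuous-angle version needs its own conjecture [6, 7]. The constant-depth proposals [8, 9, 10] fix their entangling angles, so their hard instances also form a null set. For constant-depth circuits in which all gates are random, there are efficient samplers for some architectures [11] and entanglement-based evidence of hardness for others [12]. We know of no earlier reduction from deep random circuits to a constant-depth IQP ensemble with all angles uniform. Other initializations are studied in [13]. The classical samplers of [14, 15] match IQP-QCBMs in MMD, which is compatible with hardness in TV distance.

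Several of our tools are borrowed. The Hadamard gadget is from [3], and absorbing its random byproducts into a random ensemble appears in [8, 16]. Our weak parity checks are a random-angle form of those in [17, 18]. Logical rotations with a syndrome-dependent angle occur in [19]. Our contour estimates adapt the Peierls argument as used in [20] and the idea of disagreement percolation [21].

## 3 Main results

Section 3.1 characterizes the fixed gates that random angles can produce. Section 3.2 reduces the degree and states the simulation theorem. Section 3.3 bounds the gradients, and Section 3.4 derives sampling hardness. All proofs are in Appendix A.

### 3.1 Fixed gates from random angles

**Definition 3.1 (Gadget).** A *gadget* is a list of generators on $k$ terminal qubits and $h$ ancillas. The ancillas start in $|+\rangle$ and are measured in the $X$ basis with outcome $x$. The *record* is $\omega=(\theta,x)$, and $\int$ denotes expectation over $\theta$ together with summation over $x$. The Kraus operators on the terminals are diagonal:
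$$K_\omega(z)=2^{-h}\sum_{y\in\mathbb F_2^h}(-1)^{x\cdot y}\exp\Big(i\sum_j\theta_j\chi_{s^j}(z,y)\Big).$$
Put $d(K,K')=\sup_\rho\int\|K_\omega\rho K_\omega^\dagger-K'_\omega\rho K_\omega'^\dagger\|_1$, where $\rho$ ranges over states of the terminals and a reference system. The gadget *$\varepsilon$-implements* $V$ if it is within distance $\varepsilon$ of a family $c_\omega Z^{t_\omega}V$, with scalars satisfying $\int|c_\omega|^2=1$.

**Theorem 3.2 (Gates implementable at random angles).** *Let $V$ be a fixed diagonal unitary.*

*(a) If $V$ is Clifford, then for every $\varepsilon>0$ some gadget $\varepsilon$-implements $V$. The gadget and the strings $t_\omega$ are computable in time $\operatorname{poly}(1/\varepsilon)$.*

*(b) If $V$ is not Clifford, there is $\varepsilon_V>0$ such that no gadget of any size $\varepsilon_V$-implements $V$.*

To explain (a), write a two-terminal gadget as $K(z,w)=\sum_b(-1)^{bz}A(b,w)$. Its record is a noisy observation of the pair $(b,w)$. A CZ gate corresponds to revealing $b+w$ and nothing else. We construct a constant-size gadget for which flipping both bits is harder to detect than flipping either one. Two layers of repetition then amplify this small bias.

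The bias is invisible to second-moment calculations such as (2). It appears in overlaps of absolute amplitudes, in the same way that the Hardy–Littlewood majorant property fails for exponents other than even integers [22].

### 3.2 Simulation at bounded degree

Call an architecture *$\Delta$-sparse* if its generators are distinct, have weight at most three and span $\mathbb F_2^N$, and its degree is at most $\Delta$. Then
$$1\le r^a\le\Delta|a|\qquad\text{for all }a\ne0,\tag{3}$$
and the gates can be scheduled in $3\Delta$ layers.

**Theorem 3.3 (Degree reduction).** *There is an absolute constant $\Delta$ with the following property. Every architecture with $n$ qubits and $D$ generators is $\delta$-simulated by a $\Delta$-sparse architecture on $nD\operatorname{polylog}(nD/\delta)$ qubits, constructible in polynomial time.*

This applies, for example, to the complete graph, which has a BP for every kernel. We store each logical bit in a block of weakly coupled qubits. A rotation applied directly to a block would suffer constant noise, so we place it at the center of a grid whose boundary is the block. The block then undergoes a logical rotation whose angle can be computed from the record of the grid.

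**Theorem 3.4 (Simulation of rotation circuits).** *For every rotation circuit $\mathcal C$ and $\delta\in(0,1)$, a $\Delta$-sparse architecture that $\delta$-simulates $\mathcal C$ can be constructed in time $\operatorname{poly}(|\mathcal C|,1/\delta)$.*

### 3.3 Gradients and the optimal range of frequencies

**Proposition 3.5.** *The following hold for every architecture.*

*(a) For every target, every kernel, every $a$ and every $j\in S^a$,*
$$\operatorname{Var}_\theta[\partial_j\mathcal L]\ge16\,\Lambda(a)^2\,8^{-r^a}.$$

*(b) Every set of $k\ge1$ qubits supports a frequency $a\ne0$ with $r^a=0$ or $r^a\ge k$. Every partial derivative of this $C_\theta(a)$ has variance at most $2^{2-k}$.*

The Gaussian kernel of bandwidth $\Theta(N)$ considered in [1] gives mass $\Theta(1/N)$ to each weight-one frequency. With this kernel, (a) and (3) show that every parameter of a $\Delta$-sparse architecture has gradient variance $\Omega(N^{-2})$, for every target. By (b), the linear growth in (3) and the logarithmic range of weights are optimal.

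An anti-concentrated architecture cannot reach this range. By (2), it has only polynomially many frequencies with $r^a=O(\log N)$. In contrast, a $\Delta$-sparse architecture has $\mathcal Z\ge(1+2^{-\Delta})^N$.

### 3.4 Classical non-simulability at initialization

The hard ensemble $\mathcal D_n$ of [1, 4] uses all single-qubit generators and the edges of $G(n,c\ln n/n)$, for a sufficiently large constant $c$. Its edge angles are uniform on $\{0,\pi/8,\pi/4,3\pi/8\}$.

**Proposition 3.6 (The discrete hard instances are critical points).** *Fix $c>4$ and $k_0$. With probability $1-o(1)$ over $\mathcal D_n$, both $C_\theta(a)$ and $\nabla C_\theta(a)$ vanish for all $1\le|a|\le k_0$. In that case $\nabla\mathcal L=0$ for every target and every kernel supported on weights at most $k_0$.*

We now obtain hardness under the measure used for the gradients. Let $\mathcal E=(\mathcal E_n)$ be an ensemble of $n$-qubit circuits of either of the following kinds:

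- a rotation circuit generated in time $\operatorname{poly}(n)$, with uniform angles;
- a layout generated in time $\operatorname{poly}(n)$, filled with independent Haar-random gates from $SU(4)$.

In the problem $\mathrm{Est}(\mathcal E,\eta)$, one is given $U\sim\mathcal E_n$ and a uniform string $y$. The task is to estimate $|\langle y|U|0^n\rangle|^2$ within $\eta2^{-n}$, with success probability at least $1-\eta$. The *Haar-random-circuit conjecture* asserts that this is #P-hard for some layout and some small $\eta$. It is a quantitative form of Conjecture 6 in [5].

**Theorem 3.7 (Sampling hardness at uniform angles).** *Let $\mathcal E$ be as above, and let $\eta\in(0,1)$ be a constant or an inverse polynomial. There is a polynomial-time constructible family of $\Delta$-sparse architectures with the following property. Suppose a uniform polynomial-time classical sampler, given $\theta$, has an output law $Q_\theta$ satisfying*
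$$\mathbb E_\theta\,\mathrm{TV}(Q_\theta,q_\theta)\le\eta^2/10$$
*for all large $n$. Then $\mathrm{Est}(\mathcal E,\eta)$ is solvable in $\mathrm{FBPP}^{\mathrm{NP}}$. If that problem is #P-hard, the polynomial hierarchy therefore collapses.*

In particular, the conjecture with constant $\eta$ gives hardness at constant TV error.

## 4 Conclusions and Limitations

Under the Haar-random-circuit conjecture and noncollapse of the polynomial hierarchy, the best possible scaling of the critical rank is compatible with sampling hardness at uniformly random initialization. Anti-concentration of the model's own output is then not necessary for hardness. The underlying simulation theorem is unconditional.

The results have several limitations. First, $\Delta$ and the polynomial exponents are very large, so the construction is not a practical design. Second, it uses three-body generators and is not geometrically local. The question remains open for two-body lattices. Third, the decoder produces a random instance of the simulated circuit, not a prescribed one. Fourth, our hypothesis differs from the discrete-angle conjecture used in [1], and we know no implication between them. Theorem 3.2(b) rules out implementing the fixed non-Clifford gates of that ensemble one at a time. Finally, we consider noiseless circuits, and we claim neither convergence of training nor hardness of matching the model in MMD.

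## References

[1] K. Shen, S. Pielawa, V. Dunjko, H. Wang. Characterizing the trainability of instantaneous quantum polynomial circuit Born machines. arXiv:2602.11042.

[2] E. Recio-Armengol, S. Ahmed, J. Bowles. Train on classical, deploy on quantum. arXiv:2503.02934.

[3] M. Bremner, R. Jozsa, D. Shepherd. Classical simulation of commuting quantum computations implies collapse of the polynomial hierarchy. Proc. R. Soc. A 467 (2011).

[4] M. Bremner, A. Montanaro, D. Shepherd. Achieving quantum supremacy with sparse and noisy commuting quantum computations. Quantum 1, 8 (2017).

[5] A. Bouland, B. Fefferman, C. Nirkhe, U. Vazirani. Quantum supremacy and the complexity of random circuit sampling. arXiv:1803.04402.

[6] C.-Y. Park, M. Kastoryano. Complexity phase transitions in instantaneous quantum polynomial-time circuits. arXiv:2204.08898.

[7] M. Ponce et al. Raising the bar for IQP-based experimental quantum advantage. arXiv:2612.00268.

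[8] X. Gao, S.-T. Wang, L.-M. Duan. Quantum supremacy for simulating a translation-invariant Ising spin model. Phys. Rev. Lett. 118, 040502 (2017).

[9] J. Bermejo-Vega et al. Architectures for quantum simulation showing a quantum speedup. Phys. Rev. X 8, 021010 (2018).

[10] J. Haferkamp et al. Closing gaps of a quantum advantage with short-time Hamiltonian dynamics. Phys. Rev. Lett. 125, 250501 (2020).

[11] J. Napp et al. Efficient classical simulation of random shallow 2D quantum circuits. Phys. Rev. X 12, 021021 (2022).

[12] M. McGinley, W. W. Ho, D. Malz. Measurement-induced entanglement and complexity in random constant-depth 2D quantum circuits. arXiv:2410.23248.

[13] S. Lerch et al. IQP Born machines under data-dependent and agnostic initialization strategies. arXiv:2603.14576.

[14] G. Crognaletti et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529.

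[15] J. Xu, C. Li, D. Zeng, Q. Zhao. Trained IQP Born machines are classically sampleable at their training precision. arXiv:2612.25784.

[16] M. Yoganathan, R. Jozsa, S. Strelchuk. Quantum advantage of unitary Clifford circuits with magic state inputs. arXiv:1806.03200.

[17] G.-Y. Zhu et al. Nishimori's cat: stable long-range entanglement from finite-depth unitaries and weak measurements. arXiv:2208.11136.

[18] J. Y. Lee, W. Ji, Z. Bi, M. Fisher. Decoding measurement-prepared quantum phases and transitions. arXiv:2208.11699.

[19] S. Bravyi, M. Englbrecht, R. König, N. Peard. Correcting coherent errors with surface codes. npj Quantum Inf. 4, 55 (2018).

[20] E. Dennis, A. Kitaev, A. Landahl, J. Preskill. Topological quantum memory. J. Math. Phys. 43 (2002).

[21] J. van den Berg, C. Maes. Disagreement percolation in the study of Markov fields. Ann. Probab. 22 (1994).

[22] B. Green, I. Ruzsa. On the Hardy–Littlewood majorant problem. Math. Proc. Cambridge Philos. Soc. 137 (2004).

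[23] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006).

[24] L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput. 14 (1985).

[25] S. Toda. PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. 20 (1991).

## A Proof of Theorems

### A.1 Proof of Theorem 3.2

We begin with three tools.

**Truncation.** If $K_\omega=K'_\omega+K''_\omega$ with $\|K''_\omega\|\le\|K'_\omega\|$, then expanding $K\rho K^\dagger$ gives
$$d(K,K')\le3\int\|K'\|\,\|K''\|.\tag{4}$$
Distances add when trace-nonincreasing families are composed. This remains true when terminals are fed linearly independent parities of other qubits. Such feeding is a substitution in the generators and amounts to conjugation by CNOT gates.

**Tables of angles.** Let $\xi$ be a register and $\chi$ a parity. The generators $\chi\chi_t(\xi)$, over all $t$, produce the phase $\alpha_\xi\chi$, where $\alpha_\xi=\sum_t\theta_t\chi_t(\xi)$. The Walsh matrix is a nonsingular integer matrix, so it preserves Haar measure on the torus. The $\alpha_\xi$ are therefore independent and uniform. A zero generator gives only a global phase and is omitted.

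**Series connection.** Write $K_i(z,w)=\sum_b(-1)^{bz}A_i(b,w)$ for gadgets $i=1,\dots,m$. To connect them *in series along $z$*, introduce ancillas $z_1,\dots,z_{m-1}$, put $z_m=z+z_1+\dots+z_{m-1}$, and feed $(z_i,w)$ to gadget $i$. Let $x_i$ be the new outcomes, with $x_m=0$. Summing over the new ancillas gives
$$A(b,w)=\prod_{i=1}^mA_i(b+x_i,w).\tag{5}$$

Every gadget has $\sum_b\int|A(b,w)|^2=1$. Define the overlaps
$$\kappa=\sum_b\int|A(b,0)A(b+1,1)|,\quad \lambda=\sum_b\int|A(b,0)A(b,1)|,\quad \mu=\max_w2\int|A(0,w)A(1,w)|.$$
Each is at most $1$. In (5), the vector $(b+x_i)_i$ runs once through $\mathbb F_2^m$ as $(b,x)$ varies. Hence $\kappa$ and $\lambda$ are multiplicative in series, and $\mu$ is submultiplicative.

**Lemma A.1.** *There is a gadget with $\kappa>\max(\lambda,\mu)$.*

*Proof.* We first obtain $\kappa>\lambda$. Let $L$ and $J$ be powers of two. The ancillas are a bit $y$ and a register $\xi=(u,l,l',j)$ ranging over $\Xi=\mathbb F_2\times[L]\times[L]\times[J]$. Using four independent tables, apply the phase
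$$\alpha_{u,l}(-1)^z+\beta_{u+w,l'}(-1)^y+\gamma_w(-1)^{z+y}+\zeta_{w,\xi}.$$
Up to a global phase, each of the $2|\Xi|$ outcomes can be absorbed by shifting all entries of $\beta$ by $0$ or $\pi/2$, and entries of $\zeta$ by multiples of $\pi$. So all outcomes contribute equally to the overlaps. For the zero outcome,
$$A(b,w)=\frac1{|\Xi|}\sum_\xi e^{i\zeta_{w,\xi}}\,Q_b(\alpha_{u,l},\beta_{u+w,l'},\gamma_w),$$
where
$$Q_0=\cos\alpha\cos\beta\cos\gamma-i\sin\alpha\sin\beta\sin\gamma,\qquad Q_1=i\sin\alpha\cos\beta\cos\gamma-\cos\alpha\sin\beta\sin\gamma.$$
These satisfy
$$4|Q_b|^2=1+(-1)^b\cos2\alpha\,(\cos2\beta+\cos2\gamma)+\cos2\beta\cos2\gamma.$$

Put $f_u=L^{-1}\sum_l\cos2\alpha_{u,l}$, $g_u=L^{-1}\sum_{l'}\cos2\beta_{u,l'}$ and $g^*=(g_1,g_0)$. Also put
$$\Pi=f_0g_0+f_1g_1,\qquad\Pi^*=f_0g_1+f_1g_0,\qquad\Sigma=f_0+f_1+g_0+g_1.$$
For $b=w=0$, the average of $4|Q_b|^2$ over $\xi$ is $1+\frac12\Pi+\frac12\Sigma\cos2\gamma_0$. Changing $b$ replaces $f$ by $-f$. Changing $w$ replaces $(g,\gamma_0)$ by $(g^*,\gamma_1)$. Define
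$$G(f,g)=\mathbb E_\gamma\sqrt{1+\tfrac12\Pi+\tfrac12\Sigma\cos2\gamma}.$$

Fix $\alpha,\beta,\gamma$ and let $J\to\infty$. By the central limit theorem, $|\Xi|^{1/2}A(b,w)$ tends to a circular complex Gaussian whose variance is the average of $|Q_b|^2$. These variables are independent for the two values of $w$. Their second moments are bounded, so their absolute first moments converge. A circular Gaussian of variance $v$ has absolute first moment $\sqrt{\pi v}/2$. Dominated convergence now gives
$$\lambda\to\tfrac\pi4\,\mathbb E[G(f,g)G(f,g^*)],\qquad\kappa\to\tfrac\pi4\,\mathbb E[G(f,g)G(-f,g^*)].$$
Let $G_-(f,g)=\frac12(G(f,g)-G(-f,g))$. Since $f$ and $-f$ have the same law,
$$\kappa-\lambda\to-\tfrac\pi2\,\mathbb E[G_-(f,g)G_-(f,g^*)].$$

Let $\varrho=\max_u\max(|f_u|,|g_u|)\le1$. For $Y\ge-1$ we have $\sqrt{1+Y}=1+Y/2-Y^2/8+O(|Y|^3)$. Hence $G=1+\Pi/4-\Sigma^2/64+O(\varrho^3)$. The part of $\Sigma^2$ that is odd in $f$ is $2(\Pi+\Pi^*)$, so
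$$G_-(f,g)=\frac{7\Pi-\Pi^*}{32}+O(\varrho^3),\qquad G_-(f,g^*)=\frac{7\Pi^*-\Pi}{32}+O(\varrho^3).$$
The four variables $f_u,g_u$ are independent and centered, with variance $1/(2L)$. Thus $\mathbb E\Pi^2=\mathbb E\Pi^{*2}=1/(2L^2)$ and $\mathbb E\Pi\Pi^*=0$. Hoeffding's inequality gives $\mathbb E\varrho^5=O(L^{-5/2})$. Therefore
$$\lim_{J\to\infty}(\kappa-\lambda)=\frac{7\pi}{2048L^2}+O(L^{-5/2}).$$
Taking $L$ and then $J$ to be large constants gives $\kappa>\lambda$.

To control $\mu$, consider the gadget with phase $\alpha_w(-1)^z$ and no ancillas. It has $A(0,w)=\cos\alpha_w$ and $A(1,w)=i\sin\alpha_w$, so $\kappa=\lambda=8/\pi^2$ and $\mu=2/\pi$. Adding it in series preserves $\lambda/\kappa$ and multiplies $\mu/\kappa$ by at most $\pi/4$. A constant number of copies suffices. ∎

**The CZ gate.** Take the gadget of Lemma A.1, put $\kappa_0=\max(\lambda,\mu)$, and fix $\kappa_1\in(\kappa_0,\kappa)$. Connect $m$ copies in series along $z$, and let $A$ be the resulting array. Split its Kraus operator as $K^{(0)}+K^{(1)}$, where
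$$K^{(c)}(z,w)=(-1)^{z(c+w)}A(c+w,w).$$
Then
$$\int\|K^{(0)}\|\|K^{(1)}\|\le\int\big(|A(0,0)|+|A(1,1)|\big)\big(|A(1,0)|+|A(0,1)|\big)\le\lambda^m+\mu^m\le2\kappa_0^m.\tag{6}$$
For each record, keep the summand $c$ of larger norm. By (4), this costs at most $6\kappa_0^m$. Append a generator $Z_w$ with a fresh angle $\phi$. The truncated operator is
$$(-1)^{z(c+w)}B(w),\qquad B(w)=e^{i\phi(-1)^w}A(c+w,w),\qquad\int|B(w)|^2\le1.$$
This is a CZ gate followed by a strong measurement of $w$. We next show that the measurement leaves some coherence, in the sense that for large $m$,
$$p:=\int\min_w|B(w)|^2\ge\kappa_1^m.\tag{7}$$

For a single copy, consider the probability measure $|A_1(b,0)A_1(b+1,1)|/\kappa$ on $(\omega,b)$, and let $Y=\ln|A_1(b,0)/A_1(b+1,1)|$. Flipping $w$ is equivalent to negating the angles of the generators acting on $w$. This negation, together with $b\mapsto b+1$, preserves the measure and negates $Y$. Also $\mathbb Ee^{|Y|}\le2/\kappa$. So $Y$ is centered and has finite variance. By (5) and Jensen's inequality,
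$$\sum_c\int\min_w|A(c+w,w)|^2=\kappa^m\,\mathbb E\,e^{-|Y_1+\dots+Y_m|}\ge\kappa^me^{-O(\sqrt m)}.$$
By (6), the discarded value of $c$ contributes at most $2\kappa_0^m$. This proves (7).

Let $\hat B(b)=\frac12(B(0)+(-1)^bB(1))$, so that $2|\hat B(0)\hat B(1)|=\frac12|B(0)^2-B(1)^2|$. Averaging over $\phi$ and applying Cauchy–Schwarz gives
$$\mathbb E_\phi|B(0)^2-B(1)^2|\le\sqrt{|B(0)|^4+|B(1)|^4}\le|B(0)|^2+|B(1)|^2-\tfrac12\min_w|B(w)|^2.$$
Hence $2\int|\hat B(0)\hat B(1)|\le1-p/4$.

Now connect $M$ of these gadgets in series along $w$. Up to distance $6M\kappa_0^m$, the result is
$$(-1)^{zw+z\sum_ic_i}\sum_b(-1)^{bw}E(b),\qquad E(b)=\prod_i\hat B_i(b+x_i),$$
and $2\int|E(0)E(1)|\le(1-p/4)^M$. Use (4) again to keep only the larger term. What remains is a scalar times CZ times a known $Z$ string.

Take $M=\lceil4\kappa_1^{-m}\ln(1/\varepsilon)\rceil$. The total error is $O\big((\kappa_0/\kappa_1)^m\ln(1/\varepsilon)+\varepsilon\big)$, which is $O(\varepsilon)$ for a suitable $m=O(\log(1/\varepsilon))$. Normalizing the scalars at most doubles it. The size is $\operatorname{poly}(1/\varepsilon)$. The decoder only compares products of amplitudes of constant-size gadgets, and products of two-term sums of these.

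**The phase gate $\sqrt Z$.** Connect $m$ single rotations in series along $z$, and apply a CZ gadget of error $\varepsilon/m^2$ to every pair $(z_i,z_j)$. Their byproducts flip known outcomes and add a known power of $Z$. Since $z=\sum_iz_i \bmod 2$,
$$(-1)^{\sum_{i<j}z_iz_j}=i^{z}\prod_j(-i)^{z_j}.$$
The factors $(-i)^{z_j}$ shift the uniform angles by $\pi/4$. We therefore obtain $\sqrt Z$ times a series of $m$ uniform rotations. For that series, $2\int|A(0)A(1)|=(2/\pi)^m$. By (4), it implements the identity with error $O((2/\pi)^m)$.

The gates CZ and $\sqrt Z$ generate the diagonal Clifford gates up to phase, which proves (a).

**Proof of (b).** Conjugating $K_{\theta,x}$ by $X^a$ only negates some angles. A gadget that $\varepsilon$-implements $V$ therefore also $\varepsilon$-implements $X^aVX^a$.

If $V$ is not Clifford, there is an $a$ for which $X^aVX^a$ is not proportional to any $Z^tV$. All squared overlaps between states $Z^tV|+\rangle^{\otimes k}$ and $Z^{t'}X^aVX^a|+\rangle^{\otimes k}$ are then at most $1-\gamma$, for some $\gamma>0$. For each record, test with the projector orthogonal to the second state. This shows that the two ideal families are at distance at least $\gamma\int|c_\omega|^2=\gamma$. Hence $\varepsilon\ge\gamma/2$. ∎

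### A.2 Proof of Theorem 3.3

**Weak checks.** To check a parity $\chi\chi'=(-1)^e$, where $\chi$ has weight one and $\chi'$ has weight one or two, take $t$ fresh ancillas $y$. Give each the generators $Z_y\chi$ and $Z_y\chi'$. Up to a global phase, the Kraus operator is
$$\chi^{|x|}D(e),\qquad D(e)=\prod_{j=1}^t f_{x_j}\big(\theta_j+(-1)^e\theta'_j\big),\qquad f_0=\cos,\ f_1=\sin.$$
The factor $\chi^{|x|}$ flips a known outcome, which the decoder undoes, so we omit it.

The amplitudes $D(e)$ are real, and the angles $\theta_j\pm\theta_j'$ are independent and uniform. Thus
$$\int D(e)^2=1,\qquad\int|D(0)D(1)|=(8/\pi^2)^t.$$
Put $\nu=2(8/\pi^2)^t$. The *reading* of the check is the $e$ that maximizes $|D(e)|$. Given the true parity, it is wrong with probability at most $\nu$. We take $t$ to be a sufficiently large absolute constant. Qubits other than check ancillas are called *spins*.

**Probes.** A *probe* consists of spins on the grid $\{-k,\dots,k\}^2$, with $k$ even. It has a check on every edge and one further generator $Z_o$ at the center $o$. Its boundary has $\ell=8k$ spins.

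Measure the check ancillas, and measure the $g$ interior spins with outcome $x$. With $\theta$ the central angle, the operator on the boundary is $K(v)=T_0(v)e^{i\theta}+T_1(v)e^{-i\theta}$, where
$$T_b(v)=2^{-g}\sum_{y:\ y|_\partial=v,\ y_o=b}(-1)^{x\cdot y}\prod_{\{i,j\}}D_{ij}(y_i+y_j).$$
Here $x\cdot y$ involves interior spins only. The vector $T(v)\in\mathbb R^2$ can be computed by transfer matrices in time $2^{O(\ell)}$. Write $\bar v$ for the complement of $v$.

**Lemma A.2.** *If $t$ is a sufficiently large constant, then for all even $k\ge2$ and all $v$:*

*(a) $\int\|T(v)\|^2=1$ and $K(\bar v)=(-1)^{|x|}\overline{K(v)}$;*

*(b) $\int\min_bT_b(v)^2\le1/40$;*

*(c) $\int|\det(T(v),T(v'))|\le8^{-\ell}$ whenever $|v+v'|\le\ell/5$.*

*Proof.* Parseval's identity gives
$$\sum_xT_b(v)^2=2^{-g}\sum_{y:\ y|_\partial=v,\ y_o=b}\ \prod_{\{i,j\}}D_{ij}(y_i+y_j)^2.\tag{8}$$
This and the substitution $y\mapsto\bar y$ prove (a).

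For (b), let $\hat y$ be a configuration with boundary $v$ that conflicts with the fewest readings. By (8),
$$\int\min_bT_b^2\le\int T_{1-\hat y_o}^2=\Pr[\hat y_o\ne y_o],$$
where the interior of $y$ is uniform and the checks are applied to $y$.

Suppose $\hat y_o\ne y_o$. Take the component of $\{\hat y\ne y\}$ containing $o$ and fill its holes. Its boundary is a dual cycle around $o$, and $y$ and $\hat y$ have different parities on each edge crossing that cycle. Flipping $\hat y$ inside the cycle cannot reduce its conflicts, so at least half of these readings are wrong. There are at most $j3^j$ such cycles of length $j$. The probability is therefore at most $\sum_{j\ge4}j3^j2^j\nu^{j/2}\le1/40$.

For (c), expand the determinant as a sum over pairs $(y,y')$ with boundaries $v$ and $v'$. We group the pairs so as to preserve cancellations.

Call an edge a *wall* if $y+y'$ differs at its two ends, and call a face *mixed* if it contains a wall. Start with $B$ equal to the set of boundary vertices. Whenever a mixed face has a corner in $B$, add the face to a set $F$ and add its corners to $B$. When this stops, let $B^+$ be the set of corners of all faces touching $B$, and let $W$ be the set of walls of faces in $F$.

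The exploration reads only spins in $B^+$. The pairs therefore split into classes indexed by $(F,\sigma,\sigma')$, where a class consists of *all* pairs that restrict to $(\sigma,\sigma')$ on $B^+$. A class contributes $\det(T^\sigma,T^{\sigma'})$, where $T^\sigma$ is the sum defining $T$, restricted to $y|_{B^+}=\sigma$.

*Size of a contribution.* For each edge of $W$, the determinant contains the factor $D(0)D(1)$. Once these factors are removed, the two vectors no longer depend on the records of those edges. Each then has $\int\|\cdot\|^2\le1$, as in (8). By Cauchy–Schwarz,
$$\int|\det(T^\sigma,T^{\sigma'})|\le\nu^{|W|}.\tag{9}$$

*Vanishing contributions.* A face containing an edge of $W$ lies in $F$. So every face contains an even number of edges of $W$, and $W$ is the wall set of some configuration $d$. Choose $d$ to agree with $y+y'$ at one boundary vertex. The edges of the faces touching $B$ form a connected graph on $B^+$, and all walls in that graph belong to $W$. Hence $d=\sigma+\sigma'$ on $B^+$.

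Suppose $d_o=0$. If $o\in B^+$, then $T^\sigma$ and $T^{\sigma'}$ are supported on the same coordinate. Otherwise, let $U$ be the component of the complement of $B^+$ that contains $o$. No edge incident to $U$ lies in $W$, so $\sigma=\sigma'$ on the neighbors of $U$. Both vectors are then scalar multiples of the same sum over the spins of $U$. In either case the determinant is zero.

*Remaining contributions.* Suppose $d_o=1$. A mixed face has at least two walls, and a wall lies in at most two faces, so $|W|\ge|F|$. If a face of $F$ meets the square $\{-k/2,\dots,k/2\}^2$, then $|F|\ge k/2$. Otherwise $d=1$ on that square. There are $4(k+1)$ edge-disjoint straight paths from the square to distinct boundary vertices. At most $8k/5$ of them end where $d=1$, and each of the others contains an edge of $W$. In both cases $|W|\ge k/2=\ell/16$, and so $|W|\ge(|F|+\ell)/17$.

Together with the boundary faces, $F$ is a connected set in a graph of degree at most eight. Moreover, $|B^+|\le9(4|F|+\ell)$. The number of classes with $|F|=f$ is thus at most $C^{f+\ell}$ for an absolute constant $C$. By (9), their total contribution is at most
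$$\sum_{f\ge0}(C\nu^{1/17})^{f+\ell}\le8^{-\ell}.\qquad∎$$

**The architecture.** We may assume that the given generators span $\mathbb F_2^n$. Otherwise a linear change of variables removes idle qubits, and changes the output by a known linear map.

Choose a linear circuit with inputs $z\in\mathbb F_2^n$ and $O(nDR)$ wires that has $R$ distinct output wires carrying $s^j\cdot z$ for each $j$. We arrange that every non-input wire is a copy of one earlier wire or the sum of two, and that every wire feeds at most two others. Then build the following.

- Replace each wire by a *block* of $\ell$ spins, where $\ell$ is a square divisible by $16$.
- Within each block, put a check on every non-loop edge of the Margulis expander [23, Section 8]. This explicit multigraph has degree eight. For an absolute constant $h\in(0,1]$, every set of $j\le\ell/2$ vertices has at least $hj$ outgoing edges.
- For each copy or sum relation, put $\ell$ checks, one on each tuple of corresponding spins.
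- Identify each output block with the boundary of its own probe.

A spin lies in at most $14$ checks, so we may take $\Delta=14t$. The generators are distinct and have weight at most three.

Let $\Gamma z$ be the configuration in which each block is constant and equal to the value of its wire. A vector orthogonal to all generators satisfies every checked parity. It therefore equals some $\Gamma z$ on the blocks and is constant on each probe. The central generators force $s^j\cdot z=0$ for all $j$, so $z=0$. The ancilla coordinates then vanish too. Thus the generators span, and the architecture is $\Delta$-sparse.

After everything except the $N_0$ block spins has been measured, the state is
$$\Psi(\omega,u)=2^{-N_0/2}\prod_cD_c(u)\prod_pK_p(u).$$
Here $c$ runs over the checks outside the probes, and $p$ runs over the probes. We use the norm $\|\Psi\|^2=\int\sum_u|\Psi|^2=1$. Under the law $|\Psi|^2$, the configuration $u$ is uniform, and given $u$ the checks and probes have independent records.

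**Step 1: a reference configuration.** Each block or relation has at most $4\ell$ checks. The probability that at least $h\ell/20$ of its readings are wrong is at most $2^{4\ell}\nu^{h\ell/20}\le2^{-\ell}$. Assume that this happens for no block and no relation.

In each block, the decoder finds by exhaustive search a configuration $\hat u$ with the fewest conflicts. The cut defined by $u+\hat u$ has fewer than $h\ell/10$ edges. By expansion, $u+\hat u$ differs from a constant on fewer than $\ell/10$ spins of the block.

For each relation, add the parities of $\hat u$ to the readings and take the majority. This equals the sum of the block constants in the relation, because fewer than $3\ell/10+\ell/20$ positions are affected. Going through the wires in order, the decoder complements blocks of $\hat u$ so that all these sums vanish.

Thus, except with probability $O(nDR)2^{-\ell}$, the configuration $u$ lies in
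$$\mathcal G=\{\hat u+\Gamma z+e:\ z\in\mathbb F_2^n,\ e\text{ has weight less than }\ell/10\text{ in each block}\}.$$
The pair $(z,e)$ is unique, and $\mathcal G$ does not depend on the records of the probes.

**Step 2: each probe is a logical rotation.** Fix a probe. Among boundary configurations at distance less than $\ell/10$ from $\hat u$, let $\hat v$ maximize $\|T\|$. Put $\tau=T(\hat v)/\|T(\hat v)\|$, or $\tau=(1,0)$ if $T(\hat v)=0$. Define
$$w=\tau_0e^{i\theta}+\tau_1e^{-i\theta},\qquad\psi=\arg(i^{|x|}w).$$
For $u=\hat u+\Gamma z+e\in\mathcal G$, let $v$ be the restriction of $\hat u+e$ to the probe's boundary, and let $\rho(e)=\langle T(v),\tau\rangle$. If the probe belongs to generator $j$, replace $K(u)$ by
$$K'(u)=(-i)^{|x|}\rho(e)\,|w|\,e^{i\psi\chi_{s^j}(z)}.$$
By Lemma A.2(a), for either value of $s^j\cdot z$ this amounts to replacing $T(v)$ by its projection onto $\tau$. Since $\|T(v)\|\le\|T(\hat v)\|$,
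$$\mathbb E_\theta|K-K'|^2=\det(T(v),\tau)^2\le|\det(T(v),T(\hat v))|.$$
Summing Lemma A.2(c) over the at most $2^\ell$ possible values of $\hat v$ gives
$$\int|K-K'|^2=\int\det(T(v),\tau)^2\le4^{-\ell},\qquad\int|K'|^2=\int\rho(e)^2\le1.\tag{10}$$

Let $\Psi'$ be obtained by restricting $\Psi$ to $\mathcal G$ and making this replacement in all $DR$ probes. For fixed $u$ and fixed records outside the probes, the probe integrals factor. Replacing one probe at a time therefore yields
$$\|\Psi-\Psi'\|\le\sqrt{O(nDR)2^{-\ell}}+DR\,2^{-\ell}.\tag{11}$$

Let $\varphi_j$ be the sum of the $R$ angles $\psi$ belonging to generator $j$. The factors $D_c$ are invariant under adding $\Gamma z$. Hence, for some function $\Phi$,
$$\Psi'(\omega,\hat u+\Gamma z+e)=\Phi(\omega,e)\exp\Big(i\sum_j\varphi_j\chi_{s^j}(z)\Big).$$
The decoder outputs $\varphi$ and $y=\Gamma^{\mathsf T}x'$, where $x'$ is the $X$-basis outcome of the block spins. The string $y$ records the eigenvalues of the operators $X^{\Gamma a}$, which translate $z$ by $a$ and fix $e$. Under $\Psi'$, the law of $y$ given $\omega$ is therefore exactly the output distribution of the original architecture at angles $\varphi$.

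**Step 3: the decoded angles are uniform.** Under $|\Psi'|^2$, condition on $u$ and on the whole record except the central angles. These angles are then independent, with densities $|w|^2$ relative to the uniform measure.

Call a probe *sharp* if $\min_b\tau_b^2\le1/5$. For a sharp probe, $|w|^2\ge1-2|\tau_0\tau_1|\ge1/5$. The map $\theta\mapsto\psi$ is a bijection of the circle with derivative $(\tau_0^2-\tau_1^2)/|w|^2$. So $\psi$ has density at least $|w|^4\ge1/25$.

A sum with an independent uniform summand is uniform. Hence the conditional law of $\varphi_j$ is within TV distance $\prod_p(1-\frac1{25}\mathbf 1[p\text{ sharp}])$ of uniform, where $p$ runs over its $R$ probes. By Lemma A.2(b) and (10),
$$\int\rho^2\,\mathbf 1[\text{not sharp}]\le5\int\rho^2\min_b\tau_b^2\le10\int\Big(\min_bT_b(v)^2+\det(T(v),\tau)^2\Big)\le\tfrac12.$$
It follows that $\int\rho^2(1-\frac1{25}\mathbf 1[\text{sharp}])\le49/50$. The probe integrals factor again. The law of $\varphi$ under $|\Psi'|^2$ is therefore within $2D(49/50)^R$, in $L^1$, of $\|\Psi'\|^2$ times the uniform law.

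Finally, measuring $\Psi$ and $\Psi'$ gives laws within $2\|\Psi-\Psi'\|$ in $L^1$. Choose $R=\Theta(\log(D/\delta))$ and $\ell=\Theta(\log(nD/\delta))$ with large enough constants. By (11), the total error is at most $\delta$. There are $O(nDR\ell^2)$ qubits, and decoding takes time $\operatorname{poly}(nDR)2^{O(\ell)}$. ∎

### A.3 Proof of Theorem 3.4

Write $\mathcal C$ using $H$, CZ, $\sqrt Z$ and rotations $e^{i\varphi_jZ}$, with input $|+\rangle^{\otimes n}$ and final $X$ measurements. Replace each $H$ by a CZ gate to a fresh $|+\rangle$ qubit, followed by an $X$ measurement of the old qubit. For every input state, the outcome $b$ is uniform and the fresh qubit receives $X^bH$ applied to that state.

Commute these byproducts to the end. They negate some angles and shift the output string, in a way that depends only on the outcomes $b$. Since these outcomes are independent of the angles, the signed angles are uniform. Together with the corrected string, they have exactly the law required in Definition 2.2.

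The circuit now consists of CZ gates, $\sqrt Z$ gates and uniform rotations. Replace each fixed gate by a gadget from Theorem 3.2, with total error at most $\delta/2$. An ideal gadget has a record independent of its input, and its $Z$ byproduct flips known outcomes. We obtain an architecture that $\delta/2$-simulates $\mathcal C$. Apply Theorem 3.3 with error $\delta/2$ and compose the two decoders. ∎

### A.4 Proof of Proposition 3.5

(a) The sign vector $(\chi_{s^j}(z))_{j\in S^a}$ is uniform on a set of $2^{r^a}$ vectors $\sigma$. By (1), $C_\theta(a)$ is the average of $e^{2i\sigma\cdot\theta}$ over this set. In particular, every $C_\theta(b)^2$ has nonnegative Fourier coefficients in $\theta$.

The terms of $\mathcal L$ that involve the target have Fourier modes only in $\{0,\pm2\}^D$. So the coefficient of $e^{4i\sigma\cdot\theta}$ in $\mathcal L$ is at least $\Lambda(a)4^{-r^a}$. Differentiating in $\theta_j$ multiplies it by $\pm4i$. Parseval's identity, restricted to these $2^{r^a}$ modes, gives the bound.

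(b) Restrict the generators to the $k$ given coordinates. If the restrictions do not span $\mathbb F_2^k$, some nonzero $a$ supported there has $r^a=0$, and $C_\theta(a)$ is constant. Otherwise choose $k$ generators with independent restrictions, and solve $a\cdot s=1$ for all of them. Then $r^a\ge k$, and (2) applies. ∎

### A.5 Proof of Proposition 3.6

Let $a$ have support $A$ of size $k\le k_0$, and put $p=c\ln n/n$. Call a vertex $v\notin A$ *blocking* if it has exactly one neighbor $i\in A$ and $\theta_{iv}=\pi/4$.

The variable $z_v$ then occurs in only one term of (1). Averaging over it gives the factor $\cos2\theta_{iv}$, which vanishes at $\pi/4$. Two blocking vertices therefore make both $C_\theta(a)$ and its gradient vanish.

The number of blocking vertices is binomial with parameters $n-k$ and $kp(1-p)^{k-1}/4$. It is at most one with probability $n^{-ck/4+o(1)}$. Since $c>4$, a union bound over the at most $n^k$ supports of each size $k\le k_0$ completes the proof. ∎

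### A.6 Proof of Theorem 3.7

**Haar-random gates.** Consider the product of one rotation about each of the $15$ nonidentity two-qubit Pauli operators. As a map into $SU(4)$, it is a local diffeomorphism at zero angles. Its law therefore dominates a multiple of Haar measure on a neighborhood of the identity.

Since $SU(4)$ is compact and connected, some fixed convolution power of this law dominates a positive multiple of Haar measure on the whole group. Convolution with Haar measure gives Haar measure, so further powers converge to it exponentially in TV distance. Logarithmically many rotations per gate thus reproduce the Haar ensemble with any inverse-polynomial error.

For either kind of ensemble, apply Theorem 3.4 with $\delta$ a small constant times $\eta^2$.

**Finite precision.** Circuits are described to a sufficiently large polynomial number of bits. Suppose the decoder reads $B$ bits of each angle. All amplitudes that it compares or normalizes are then known to additive error $\xi=2^{-B+\operatorname{poly}(N)}$, and we let it make its choices from these approximations.

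The inequalities in A.1 and A.2 that use a maximizing choice acquire an additive error $O(\xi)$ per record. The records have total measure at most $2^N$, so this is negligible for a large polynomial $B$. The factor two in $\nu$ absorbs the change in the readings.

Each $\psi$ is computed to accuracy $O(\sqrt\xi)$ unless $|w|\le\sqrt\xi$, an event of weight at most $\xi$ under $|\Psi'|^2$. A uniform angle or a Haar-random matrix entry lies this close to a rounding boundary with exponentially small probability. A polynomial-time decoder therefore outputs a rounded circuit $\hat U$ and a string $y$ whose joint law is within $O(\delta)$ of the ideal one. We choose the constants so that this error is at most $\eta^2/40$.

**Approximate counting.** Draw $\theta$, run the assumed sampler, and decode. This is a polynomial-time algorithm whose output law $Q(\hat U,y)$ is within TV distance $\eta^2/8$ of the ideal law $P(\hat U,y)$. The triangle inequality gives
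$$\sum_{\hat U}P(\hat U)\,\|Q(\cdot\mid\hat U)-P(\cdot\mid\hat U)\|_1\le4\,\mathrm{TV}(Q,P)\le\eta^2/2,$$
where we take $Q(\cdot\mid\hat U)$ to be uniform if $Q(\hat U)=0$.

Stockmeyer's theorem [24] estimates the probability of any efficiently recognizable output event of a polynomial-time randomized algorithm, to inverse-polynomial relative error, in $\mathrm{FBPP}^{\mathrm{NP}}$. Apply it to $Q(\hat U,y)$ and to $Q(\hat U)$. This estimates $Q(y\mid\hat U)$ to relative error $\eta^2/8$, with failure probability at most $\eta/4$.

Rounding changes the ideal output distribution by less than $\eta^2/8$ in $\ell_1$. For $U\sim\mathcal E_n$ and uniform $y$, the mean error outside the failure event is therefore at most $\frac34\eta^22^{-n}$. By Markov's inequality, the estimate is within $\eta2^{-n}$ with probability at least $1-\eta$.

This solves $\mathrm{Est}(\mathcal E,\eta)$. If that problem is #P-hard, then $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [25] then collapses the polynomial hierarchy. ∎
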